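\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Root-exponential convergence of the proximal gradient scheme with penalization for piecewise linear-quadratic and for strongly convex piecewise smooth problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal gradient scheme with penalization for minimizing a convex function on $\R^n$ over the minimizers of a smooth convex function. The scheme keeps one vector and has neither multipliers nor momentum. We give prescribed step sizes and penalty parameters, including rare but very long penalty steps, for which the whole sequence converges to a solution at the rate $O(e^{-c\sqrt k})$ in two cases. In the first, the data are piecewise linear-quadratic and a solution exists. In the second, the objective is strongly convex and locally a finite maximum of $C^{1,1}$ functions, and the penalty is locally the quadratic penalty of $C^{1,1}$ constraints that have a Lagrange multiplier. Linear independence and strict complementarity are not assumed. The schedule has one integer parameter, which must be large enough for the problem and the starting point. Conversely, in the worst case over quadratic problems, bounded penalty steps give nonsummable errors, prescribed bounded step sizes cannot improve the order $\sqrt k$ for the whole sequence, and no prescribed positive parameters give linear convergence. The results cover the image inpainting iteration of Petrot and Nimana, and their incremental scheme on a consensus form of the generalized Heron problem with balls.
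\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be convex, and let $h,g:\R^n\to\R$ be convex and differentiable, with $L_h$- and $L_g$-Lipschitz gradients, $L_g>0$. The subject of this paper is the problem
\begin{equation}\label{MP}
\begin{array}{ll}
\text{minimize}& F(x):=f(x)+h(x)\\
\text{subject to}& x\in X:=\argmin g.
\end{array}
\end{equation}
Throughout, its solution set $\cS$ is nonempty and $g$ is normalized by $\min g=0$.

Linear and convex quadratic programs, basis pursuit, support vector machines and consensus problems all have this form, with $g$ a sum of squared constraint violations. The formulation is useful when $\nabla g$ is cheap and the projection onto $X$ is not. It leads to the penalization scheme
\begin{equation}\label{PS}
x_{k+1}=T_{\alpha_k,\beta_k}(x_k),\qquad
T_{\alpha,\beta}(x):=\prox_{\alpha f}\big(x-\alpha\nabla h(x)-\alpha\beta\nabla g(x)\big),
\end{equation}
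which was developed in \cite{ACP11,P12,NP13} from the dynamical system of Attouch and Czarnecki \cite{AC10}. We call $\alpha_k$ the \emph{step size}, $\beta_k$ the \emph{penalty parameter} and $\alpha_k\beta_k$ the \emph{penalty step}.

Petrot and Nimana \cite{PN19} introduced an incremental version for $F=\sum_{i=1}^m(f_i+h_i)$:
\begin{equation}\label{PN}
\begin{gathered}
\varphi_{1,k}=x_k-\alpha_k\tilde\beta_k\nabla g(x_k),\qquad x_{k+1}=\varphi_{m+1,k},\\
\varphi_{i+1,k}=\prox_{\alpha_kf_i}\big(\varphi_{i,k}-\alpha_k\nabla h_i(\varphi_{i,k})\big),\quad i=1,\dots,m.
\end{gathered}
\end{equation}
Their convergence theorem gives no rate, and it requires $\limsup_k\alpha_k\tilde\beta_k<2/L_g$. Much of their paper is an experimental search for good parameters, and their best inpainting result has the penalty step $1.98/L_g$, at the edge of the permitted range. This raises the question of how fast the iteration can be made by the choice of its two parameter sequences alone.

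The general rates that we know of are polynomial, even with momentum. See \cite{LM13,LFL17} for quadratic penalties and \cite{BCCH25} for (\ref{MP}) under growth conditions on $g$. The usual explanation is ill-conditioning: accuracy $\varepsilon$ requires $\beta\approx1/\varepsilon$, and the condition number of $F+\beta g$ then grows like $1/\varepsilon$. Faster rates are known in special situations. For smooth strongly convex objectives and linear consensus constraints, $O(\log^2(1/\varepsilon))$ gradients of the penalty suffice \cite{BBKW19,LFYL18}. There the penalty steps are used to compute a projection or a proximal point of the penalty. For sparse least squares, continuation converges linearly under restricted eigenvalue conditions \cite{XZ13}.

We show that the scheme (\ref{PS}) itself can overcome the ill-conditioning, for nonsmooth objectives and for nonlinear and degenerate constraints. Theorem \ref{thm-upper} gives a schedule, depending on an integer $K$, for which
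\[
\|x_k-x^*\|=O\big(e^{-c\sqrt k}\big)\quad\text{for some }x^*\in\cS,
\]
as soon as $K$ exceeds a threshold that depends on the problem and the starting point. Thus $O(\log^2(1/\varepsilon))$ iterations suffice. The theorem holds for piecewise linear-quadratic data. It also holds for strongly convex objectives that are locally finite maxima of $C^{1,1}$ functions, with the quadratic penalty of $C^{1,1}$ constraints, when a Lagrange multiplier exists. Theorem \ref{thm-lower} shows that such a rate needs unbounded penalty steps, that the order $\sqrt k$ is optimal among prescribed schedules with bounded step sizes, and that no prescribed positive schedule is linearly convergent on all quadratic problems. Methods that store multipliers can converge linearly on piecewise linear-quadratic problems \cite{YH16}, so the two theorems also measure the cost of dispensing with multipliers.

The schedule alternates many short steps with one long step. This device is known from stiff differential equations \cite{GK03}, from gradient descent with separated curvature scales \cite{O21,KMSSVY22}, and from gradient descent along a smooth ravine \cite{DDJ24}. The two scales of a penalized problem were already exploited by Luenberger \cite{L71}. Long steps also give a polynomial acceleration of the proximal gradient method for general convex data \cite{BA25}. Our difficulty is that $F+\beta g$ need not have a Hessian, a stable active set or a smooth ravine. We replace these objects by a piecewise linear-quadratic model of $F+\beta g$ at the scale $1/\beta$. The error bounds of Hoffman and Robinson apply to this model with constants independent of $\beta$.

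We close this section with notation. We write $\prox_{\alpha f}=(I+\alpha\partial f)^{-1}$ and $t_+=\max\{t,0\}$, and we refer to \cite{BC11,RW98} for convex analysis. A function is $C^{1,1}$ if its gradient is Lipschitz continuous. A real-valued function is \emph{piecewise linear-quadratic} (PLQ) if $\R^n$ is a finite union of polyhedra on each of which it is a polynomial of degree at most two. For $\beta>0$ we put
\[
\Phi_\beta:=F+\beta g,\qquad r_\beta(x):=\dist(0,\partial\Phi_\beta(x)),\qquad d(x):=\dist(x,\cS).
\]

\section{Algorithm and Convergence Results}

The method is the iteration (\ref{PS}) with the parameters listed in Algorithm \ref{alg}. They are fixed in advance, and no quantity is tested during the run.

\medskip
\begin{algorithm}[H]
\caption{Penalization scheme with long penalty steps}\label{alg}
\textbf{Initialization}: Choose $x_1\in\R^n$, $\gamma\in(0,1/L_g)$ and an integer $K\ge2$. Put $j_0:=\lceil4\log_2K\rceil$. For a given $\beta$, a \emph{short step} is $T_{\gamma/\beta,\beta}$ and a \emph{long step} is $T_{1/K,\beta}$.\\
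\textbf{Start-up}: With $\beta=2^{j_0}$, take $N_0:=16^{j_0}$ short steps.\\
\textbf{Stage $j=j_0,j_0+1,\dots$}: With $\beta=2^j$, perform $K^2$ rounds. Each round consists of $Kj$ short steps followed by one long step.
\end{algorithm}

\begin{remark}\label{rem-PN}
Suppose that $x=(x^1,\dots,x^m)$ is divided into blocks, that $f_i$ depends only on $x^i$, and that $h_i(x)=\frac\lambda2\|x^i\|^2$ with $\lambda\ge0$. The case $m=1$ is included. With $f=\sum_if_i$, one cycle of (\ref{PN}) reads
\[
x_{k+1}=\prox_{\alpha_kf}\big((1-\alpha_k\lambda)(x_k-\alpha_k\tilde\beta_k\nabla g(x_k))\big).
\]
This is (\ref{PS}) with $h=\frac\lambda2\|\cdot\|^2$ and $\beta_k=(1-\alpha_k\lambda)\tilde\beta_k$. For large $K$ we have $\alpha_k\lambda<1$ for all $k$. Algorithm \ref{alg} is then the scheme (\ref{PN}) with the positive parameters $\alpha_k$ and $\tilde\beta_k=\beta_k/(1-\alpha_k\lambda)$.
\end{remark}

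The convergence theorem requires \emph{one} of the following two hypotheses.
\begin{itemize}
\item[(C1)] The functions $F$ and $g$ are PLQ.
\item[(C2)] The function $F$ is strongly convex. In a neighborhood of the solution $u$,
\[
F=\max_{i\in I}\phi_i,\qquad g=\tfrac12\sum_{l\in\Lambda}(c_l)_+^2,
\]
for finitely many $C^{1,1}$ functions $\phi_i$ and $c_l$. There are $\lambda_l\ge0$ with $\lambda_lc_l(u)=0$ and $0\in\partial F(u)+\sum_l\lambda_l\nabla c_l(u)$.
\end{itemize}

\begin{remark}
\begin{itemize}
\item[(i)] Under (C1), the set $\cS$ may be unbounded and $F$ may be unbounded below on $\R^n$. Every solvable linear or convex quadratic program is covered, with $g=\frac12\|(Ax-b)_+\|^2$.
\item[(ii)] The multipliers in (C2) exist if the $c_l$ are affine, or if they are convex and satisfy Slater's condition. They need not be unique, and they may vanish on active constraints. A least squares penalty, consistent or not, becomes $\frac12\|A(x-u)\|^2$ after normalization. It has the required form because $t^2=t_+^2+(-t)_+^2$.
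\end{itemize}
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm-upper}
Assume {\rm(C1)} or {\rm(C2)}, and fix $x_1$ and $\gamma\in(0,1/L_g)$. There are constants $K_0$ and $D_1$ such that, for every $K\ge K_0$, Algorithm \ref{alg} satisfies
\[
\dist(x_k,\cS)\le D_1/\beta_k\qquad\text{for all }k>N_0,
\]
and $(x_k)_{k\ge1}$ converges to a point $x^*\in\cS$ with
\[
\|x_k-x^*\|=O\Big(\exp\big(-\tfrac12K^{-3/2}\sqrt k\,\big)\Big)\qquad(k\to\infty).
\]
\end{theorem}

The converse concerns two fixed compact families of quadratic problems, with $s\in[\frac12,1]$ and $c\in[\frac14,\frac34]$. In both we have $h=0$, $L_g=1$ and $\cS=\{0\}$. Problem $(P_s)$ has the variable $x=(y,z,w)\in\R^3$ and the data
\[
f=\tfrac12\big((y-1)^2+z^2+w^2\big),\qquad g=\tfrac s2(y^2+z^2),\qquad x_1=(0,1,1).
\]
It satisfies both (C1) and (C2). Problem $(Q_{s,c})$ has the variable $x=(y,z,p,q)\in\R^4$ and the data
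\[
f=-y+\tfrac12\big(\sqrt c\,p+\sqrt{1-c}\,q\big)^2,\quad g=\tfrac s2(y^2+z^2)+\tfrac12q^2,\quad x_1=(0,1,1,0).
\]
It satisfies (C1).

\begin{theorem}\label{thm-lower}
Let $(\alpha_k)_{k\ge1}$ and $(\beta_k)_{k\ge1}$ be any positive sequences, and consider the iteration {\rm(\ref{PS})}.
\begin{itemize}
\item[\rm(i)] If $\sup_k\alpha_k\beta_k<\infty$, then $\sum_k\|x_k\|=\infty$ for every problem $(P_s)$.
\item[\rm(ii)] If $\bar\alpha:=\sup_k\alpha_k<\infty$ and $C>2\sqrt{\bar\alpha(7+\log(1+\bar\alpha))}$, then for some problem $(P_s)$ we have $\|x_k\|>\exp(-C\sqrt k)$ for infinitely many $k$.
\item[\rm(iii)] In all cases, for some problem $(Q_{s,c})$ we have $\|x_k\|>\exp(-k^{2/3})$ for infinitely many $k$.
\end{itemize}
\end{theorem}

Theorem \ref{thm-lower} is proved in Appendix B. For Theorem \ref{thm-upper} we need two propositions. The first collects standard estimates; compare \cite{BC11,BT09}. Its part (i) places no restriction on the step.

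\begin{proposition}\label{prop-step}
Let $\alpha,\beta>0$, $T=T_{\alpha,\beta}$ and $x,z\in\R^n$.
\begin{itemize}
\item[\rm(i)] We have $\|Tx-x\|\le\alpha r_\beta(x)$ and
\begin{equation}\label{long}
\|Tx-z\|^2\le\|x-z\|^2-2\alpha\big(\Phi_\beta(x)-\Phi_\beta(z)\big)+\alpha^2r_\beta(x)^2.
\end{equation}
\item[\rm(ii)] If $\alpha(L_h+\beta L_g)\le1$, then for all $N\ge1$,
\begin{align}
\|Tx-z\|&\le\|x-z\|+\alpha r_\beta(z),\label{drift}\\
r_\beta(T^Nx)&\le r_\beta(z)+\sqrt{2/N}\,\|x-z\|/\alpha,\label{relax}\\
\Phi_\beta(T^Nx)-\Phi_\beta(z)&\le\|x-z\|^2/(2\alpha N).\label{value}
\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Put $H=h+\beta g$ and $\Delta=Tx-x$. Then $-\Delta/\alpha-\nabla H(x)\in\partial f(Tx)$. The convexity of $f$ and $H$ gives
\begin{align}
\|Tx-z\|^2&-\|x-z\|^2=-\|\Delta\|^2+2\ip{-\Delta}{z-Tx}\nonumber\\
&\le-\|\Delta\|^2+2\alpha\big(\Phi_\beta(z)-f(Tx)-H(x)-\ip{\nabla H(x)}{\Delta}\big).\label{basic}
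\end{align}

(i) Let $v=v_f+\nabla H(x)$, with $v_f\in\partial f(x)$, be the element of least norm in $\partial\Phi_\beta(x)$. Since $x=\prox_{\alpha f}(x+\alpha v_f)$, nonexpansiveness gives $\|\Delta\|\le\alpha\|v\|$. For (\ref{long}), insert $f(Tx)\ge f(x)+\ip{v_f}{\Delta}$ in (\ref{basic}) and use $-\|\Delta\|^2-2\alpha\ip v\Delta\le\alpha^2\|v\|^2$.

(ii) Now both $\prox_{\alpha f}$ and $I-\alpha\nabla H$ are firmly nonexpansive, so
\[
\|Tx-Tz\|^2\le\|x-z\|^2-\tfrac12\|(Tx-x)-(Tz-z)\|^2.
\]
Together with (i), this proves (\ref{drift}). Let $\Delta_t=T^{t+1}x-T^tx$ and $\Delta_t'=T^{t+1}z-T^tz$. Their norms are nonincreasing in $t$, and $\sum_{t<N}\|\Delta_t-\Delta_t'\|^2\le2\|x-z\|^2$. Hence
\[
\|\Delta_{N-1}\|\le\alpha r_\beta(z)+\sqrt{2/N}\,\|x-z\|.
\]
For every $y$, the vector $(I-\alpha\nabla H)y-(I-\alpha\nabla H)Ty$ belongs to $\alpha\partial\Phi_\beta(Ty)$. Thus $\alpha r_\beta(Ty)\le\|Ty-y\|$, and (\ref{relax}) follows with $y=T^{N-1}x$. Finally, (\ref{basic}) and the descent lemma give
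\[
2\alpha\big(\Phi_\beta(Tx)-\Phi_\beta(z)\big)\le\|x-z\|^2-\|Tx-z\|^2.
\]
The choice $z=x$ shows that $T$ does not increase $\Phi_\beta$. Summation along the orbit then yields (\ref{value}).
\end{proof}

The second proposition is the geometric core of the paper, and it is proved in Appendix A. Part (i) gives a quadratic growth that is uniform in $\beta$. Part (ii) says that near $\cS$ a small residual $r$ can be reduced to $O(1/\beta)$ by a displacement of order $r/\beta$, which short steps can carry out.

\begin{proposition}\label{prop-geom}
Assume {\rm(C1)} or {\rm(C2)}. There are $a\in(0,1]$, $b\ge1$ and $\sigma>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] For all large $\beta$ there is a set $Z_\beta=\{z_\beta(u):u\in\cS\}$, with $\|z_\beta(u)-u\|\le b/\beta$, such that all $z\in Z_\beta$ and $x\in\R^n$ satisfy $r_\beta(z)\le b/\beta$ and
\begin{equation}\label{growth}
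\Phi_\beta(x)-\Phi_\beta(z)\ge a\min\{\dist^2(x,Z_\beta),1\}-b/\beta^2.
\end{equation}
\item[\rm(ii)] For each $D>0$ there is $C_D$ such that, for all large $\beta$ and every $x$ with $d(x)\le D/\beta$ and $r_\beta(x)\le\sigma$, some $z\in\R^n$ satisfies
\[
r_\beta(z)\le C_D/\beta,\qquad \beta\|z-x\|\le C_D\big(r_\beta(x)+1/\beta\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
With the constants of Proposition \ref{prop-geom}, define
\begin{gather*}
R=\sqrt{2b/a},\qquad D=2(R+b+2),\qquad D_1=D+R+2b+1,\\
C_1=C_{D_1},\qquad C_2=2\sigma+2C_1+2.
\end{gather*}
None of them depends on $K$. Every penalty parameter in Algorithm \ref{alg} is at least $K^4$, and $K^3j2^{-j}\le j_0/K$ for $j\ge j_0$. Hence, for large $K$, Proposition \ref{prop-geom} (with radius $D_1$ in part (ii)) applies to all these parameters, Proposition \ref{prop-step}(ii) applies to all short steps, and
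\begin{equation}\label{budget}
K^3j\,\gamma b\,2^{-j}\le1\qquad(j\ge j_0).
\end{equation}
Below we increase $K$ finitely many more times, always independently of $j$. For the current value of $\beta$, write
\[
\rho(x)=\beta\dist(x,Z_\beta),\qquad e(x)=(\rho(x)-R)_+.
\]
Note that $|\rho(x)-\beta d(x)|\le b$.

\emph{Step 1: the start-up.} Here $\beta=2^{j_0}$ and $N_0=\beta^4$. Choose $z\in Z_\beta$ with $\|x_1-z\|\le d(x_1)+b$. By (\ref{value}), the point $x=x_{N_0+1}$ satisfies
\[
\Phi_\beta(x)-\Phi_\beta(z)\le\frac{(d(x_1)+b)^2}{2\gamma\beta^3}\le\frac b{\beta^2}
\]
for large $K$. By (\ref{growth}), $\min\{\dist^2(x,Z_\beta),1\}\le R^2/\beta^2<1$. Thus $\beta d(x)\le R+b\le D$.

\emph{Step 2: one stage.} Let $\beta=2^j$, and suppose that stage $j$ starts at a point with $\beta d\le D$. We claim that after $i$ long steps and $t$ short steps of this stage, the current point $x$ satisfies
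\begin{equation}\label{inv}
e(x)\le(1-a/K)^i(D+b)+t\gamma b/\beta.
\end{equation}
Since $t\le K^3j$, the last term is at most $1$ by (\ref{budget}). Therefore (\ref{inv}) implies
\begin{equation}\label{conf}
\beta d(x)\le R+e(x)+b\le D_1.
\end{equation}

We prove (\ref{inv}) by induction on the steps. It holds at the start of the stage. By (\ref{drift}), applied to all $z\in Z_\beta$, a short step increases $\rho$ by at most $\gamma b/\beta$, so it preserves (\ref{inv}).

Consider now a long step. Divide the $Kj$ short steps of its round into $j$ blocks of length $K$, and let $r_l$ be the value of $r_\beta$ after block $l$. By the induction hypothesis, (\ref{conf}) holds throughout these blocks. The round starts within $(D_1+b)/\beta$ of a point of $Z_\beta$, so (\ref{relax}) gives
\[
r_1\le\frac b\beta+\sqrt{\frac2K}\,\frac{D_1+b}\gamma\le\sigma
\]
for large $K$. If $r_l\le\sigma$, apply (\ref{relax}) to the next block with the point $z$ from Proposition \ref{prop-geom}(ii). For large $K$ we obtain
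\[
r_{l+1}\le\frac{C_1}\beta+\sqrt{\frac2K}\,\frac{C_1}\gamma\Big(r_l+\frac1\beta\Big)\le\frac{r_l}2+\frac{C_1+1}\beta\le\sigma.
\]
Consequently the point $x$ at which the long step is taken satisfies
\begin{equation}\label{res}
r_\beta(x)=r_j\le2^{1-j}\sigma+2(C_1+1)/\beta=C_2/\beta.
\end{equation}

Let $x^+=T_{1/K,\beta}(x)$. We may assume that $\dist(x,Z_\beta)\le(D_1+b)/\beta\le1$ and that $C_2^2\le2bK$. Combine (\ref{long}), (\ref{growth}) and (\ref{res}), and take the infimum over $z\in Z_\beta$. With $\theta=2a/K\le1$, this gives
\[
\rho(x^+)^2\le(1-\theta)\rho(x)^2+\frac{2b}K+\frac{C_2^2}{K^2}\le(1-\theta)\rho(x)^2+\theta R^2.
\]
Since $\rho(x)\le R+e(x)$, the right-hand side is at most $(R+\sqrt{1-\theta}\,e(x))^2$. Hence $e(x^+)\le(1-a/K)e(x)$, and (\ref{inv}) is proved.

At the end of the stage we have $i=K^2$, so $e\le\exp(-aK)(D+b)+1\le2$ for large $K$. Thus $\beta d\le R+2+b=D/2$. This is the assumption needed for stage $j+1$, where $\beta$ is doubled. By Step 1 and induction on $j$, (\ref{conf}) holds in all stages, which is the first assertion of the theorem.

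\emph{Step 3: the rate.} In stage $j$, a long step has length at most $C_2/\beta$, by Proposition \ref{prop-step}(i) and (\ref{res}). A short step has length at most $2(D_1+b)/\beta+\gamma b/\beta^2$, by (\ref{drift}) and (\ref{conf}). The stage has at most $2K^3j$ steps. The total length of the stages $j,j+1,\dots$ is therefore $O(j2^{-j})$. So $(x_k)$ converges, its limit $x^*$ lies in $\cS$ by (\ref{conf}), and $\|x_k-x^*\|=O(\exp(-j/2))$ if step $k$ belongs to stage $j$. In that case $k-N_0\le K^3(j+1)^2$, and the stated rate follows.
\end{proof}

\begin{remark}\label{rem-final}
\begin{itemize}
\item[(i)] The two theorems match on the family $(P_s)$. Indeed, $K_0$ depends only on $\gamma$, $L_h$, $L_g$, $d(x_1)$ and the constants and thresholds in Proposition \ref{prop-geom}. For $(P_s)$ these are uniform in $s$: with $y_\beta=1/(1+\beta s)$, use the point $(y_\beta,0,0)$ in part (i), and the point $(y_\beta,0,w)$ for $x=(y,z,w)$ in part (ii). So one schedule with bounded step sizes gives $O(e^{-c\sqrt k})$ on the whole family, and no such schedule gives $e^{-\omega(k)\sqrt k}$ with $\omega(k)\to\infty$.
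\item[(ii)] Restarts remove the need to know $K_0$. For $i=2,3,\dots$, run $2^i$ steps from $x_1$ with $K=i$, and report the end point of the last completed run. Since $N_0\le16i^{16}$, for large $i$ this point lies in a stage $j$ with $(j+1)^2\ge2^{i-1}/i^3$. By Theorem \ref{thm-upper}, after $k$ steps in total the reported point is within $O(\exp(-c\sqrt k/\log^{3/2}k))$ of $\cS$, with an absolute constant $c>0$.
\item[(iii)] The block structure in Remark \ref{rem-PN} cannot simply be dropped. The obstruction is the familiar bias of incremental methods; compare \cite{GOP15}. Apply (\ref{PN}) on $\R$ with $g=h_1=h_2=0$, $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$ and $x_1=-1$. The iterates remain negative, and the Cauchy--Schwarz inequality gives
\[
|x_{k+1}|=\frac{|x_k|+\alpha_k^2}{(1+\alpha_k)^2}\ge\frac{|x_k|}{1+|x_k|}.
\]
Hence $|x_k|\ge1/k$ for all positive step sizes, while the solution is $0$.
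\end{itemize}
\end{remark}

\section{Examples}

We now apply Theorem \ref{thm-upper} to the two test problems of \cite{PN19}. The statements concern exact arithmetic. The constants in Algorithm \ref{alg} were chosen to simplify the proof, and we report no numerical experiments.

\subsection{Image Inpainting}

Given a mask $\mathbf B$, data $\mathbf b$ and an orthogonal wavelet transform $W$, the problem is
\[
\text{minimize }\ \lambda_1\|Wx\|_1+\tfrac{\lambda_2}2\|x\|^2\quad\text{subject to }\ x\in\argmin\tfrac12\|\mathbf B\cdot-\mathbf b\|^2.
\]
The scheme (\ref{PN}) becomes the soft thresholding iteration
\[
x_{k+1}=\prox_{\alpha_k\lambda_1\|W\cdot\|_1}\Big((1-\alpha_k\lambda_2)\big(x_k-\alpha_k\tilde\beta_k\mathbf B^\top(\mathbf Bx_k-\mathbf b)\big)\Big).
\]
Hypothesis (C1) holds for all $\lambda_1>0$, $\lambda_2\ge0$ and every matrix $\mathbf B$. By Remark \ref{rem-PN} and Theorem \ref{thm-upper}, this very iteration converges at the rate $O(e^{-c\sqrt k})$ when it uses our parameters with $K$ large. Basis pursuit ($\lambda_2=0$) is included, and no sparsity, incoherence or uniqueness assumption is needed.

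\subsection{Generalized Heron Problem}

Let $C_1,\dots,C_m$ be closed balls of positive radius. The problem is to minimize $\sum_i\dist(x,C_i)+\frac12\|x\|^2$ over the least squares solutions of a possibly inconsistent system $\mathbf Ax=\mathbf b$. In view of Remark \ref{rem-final}(iii), we give each ball its own copy $x^i$ of the variable and put
\[
f_i=\dist(x^i,C_i),\quad h_i=\tfrac1{2m}\|x^i\|^2,\quad
g=\tfrac12\|\mathbf Ax^1-\mathbf b\|^2+\tfrac12\sum_{i<m}\|x^{i+1}-x^i\|^2-g_0,
\]
where the constant $g_0$ normalizes $g$. The objective is strongly convex. The distance to a ball vanishes near its center, and near any other point it is the maximum of zero and a smooth function. A finite sum of finite maxima is a finite maximum, so (C2) holds. With our parameters and $K$ large, the incremental scheme (\ref{PN}) therefore drives every copy to the solution at the rate $O(e^{-c\sqrt k})$. This remains true when several spheres pass through the solution or are tangent there to the constraint set.

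\section{Conclusions}

Under (C1) or (C2), the slow convergence of the penalization scheme is caused by the customary bound on the penalty step. Prescribed long steps, forming a vanishing fraction of all steps, give the rate $O(e^{-c\sqrt k})$ when $K$ is large enough. For the whole sequence of iterates, the order $\sqrt k$ is optimal among prescribed schedules with bounded step sizes. For unbounded step sizes we have excluded linear convergence, but we have not closed the gap between the exponents $1/2$ and $2/3$.

\section*{Appendix}

\subsection*{A. Key Tool Lemmas}

We use the following known facts.

\begin{proposition}\label{prop-poly}
\begin{itemize}
\item[\rm(i)] {\rm\cite{H52}} The distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Hence, for finitely many polyhedra $P_i$ with a common point, $\dist(x,\bigcap_iP_i)\le\kappa\max_i\dist(x,P_i)$ for some $\kappa$ and all $x$.
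\item[\rm(ii)] {\rm\cite[Chapter 11]{RW98}} If a convex PLQ function is bounded below on a nonempty polyhedron, its minimizers over that polyhedron form a nonempty polyhedron.
\item[\rm(iii)] {\rm\cite{R81}, \cite[Chapter 12]{RW98}} If $\psi$ is convex, PLQ and bounded below, there are $\kappa,\sigma>0$ such that $\dist(\xi,\argmin\psi)\le\kappa\|w\|$ whenever $w\in\partial\psi(\xi)$ and $\|w\|\le2\sigma$.
\item[\rm(iv)] {\rm\cite{Li95}} For such $\psi$ there is $\mu>0$ with $\psi(\xi)-\min\psi\ge\mu\min\{t^2,t\}$ for all $\xi$, where $t=\dist(\xi,\argmin\psi)$.
\end{itemize}
\end{proposition}

Applying (ii) to $\ell^\infty$-distances shows that $\inf_x\max_i\dist(x,P_i)>0$ for finitely many nonempty polyhedra without a common point. Below, $M$ denotes constants that depend only on the problem and may change from line to line.

The next lemma says that, after magnification by the factor $\beta$, the graph of $\partial\Phi_\beta$ near $\cS$ is close to one of finitely many fixed piecewise polyhedral graphs.

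\begin{lemma}\label{lem-model}
Assume {\rm(C1)} or {\rm(C2)}. There are $\delta,M>0$ and finitely many pairs $(u_0,\psi)$, where $u_0\in\cS$ and $\psi$ is convex, PLQ and bounded below, such that each $u\in\cS$ can be assigned a pair with the following property. If $\beta>0$, $\|x-u\|<\delta$ and $v\in\partial\Phi_\beta(x)$, then there are $\xi\in\R^n$ and $w\in\partial\psi(\xi)$ with
\begin{equation}\label{model}
\|\xi-\beta(x-u_0)\|+\|w-v\|\le M\big(\|x-u\|+\beta\|x-u\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case (C2).} Take $u_0=u$. After shrinking the neighborhood, we may discard the indices with $\phi_i(u)<F(u)$ or $c_l(u)<0$. Put $a_i=\nabla\phi_i(u)$, $b_l=\nabla c_l(u)$ and
\[
\ell(\xi)=\max_i\ip{a_i}\xi=F'(u;\xi),\qquad q(\xi)=\tfrac12\sum_l\ip{b_l}\xi_+^2,\qquad\psi=\ell+q.
\]
The multipliers give $\ell(\xi)\ge-\sum_l\lambda_l\ip{b_l}\xi_+$, so $\psi\ge-\frac12\sum_l\lambda_l^2$.

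Let $x=u+\eta$ be near $u$, and let $J=\{i:\phi_i(x)=F(x)\}$. Then
\[
v=\sum_{i\in J}t_i\nabla\phi_i(x)+\beta\nabla g(x)
\]
for some $t_i\ge0$ with sum $1$. Consider the system $\ip{a_{i'}-a_i}{\cdot}\le0$, $i\in J$, $i'\in I$, which is solved by $0$. By Taylor's formula, $\eta$ violates it by at most $M\|\eta\|^2$. There are finitely many sets $J$, so Proposition \ref{prop-poly}(i) gives a solution $\eta'$ with $\|\eta'-\eta\|\le M\|\eta\|^2$. Put $\xi=\beta\eta'$. All indices in $J$ are active for $\ell$ at $\xi$, and therefore
\[
w:=\sum_{i\in J}t_ia_i+\nabla q(\xi)\in\partial\psi(\xi).
\]
We have $\|\nabla\phi_i(x)-a_i\|\le M\|\eta\|$ and
\[
\nabla g(x)=\sum_lc_l(x)_+\nabla c_l(x)=\nabla q(\eta)+O(\|\eta\|^2).
\]
Since $\nabla q$ is Lipschitz and positively homogeneous, (\ref{model}) follows.

\emph{Case (C1).} The sets $X$ and $\cS$ are polyhedra. Cover $\R^n$ by finitely many polyhedra $P_i$ with nonempty interior, on each of which both $F$ and $g$ are quadratic. Let $\phi_i$ be the quadratic that equals $F$ on $P_i$. Its Hessian $H_i$ is positive semidefinite, and
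\begin{equation}\label{subF}
\partial F(x)=\conv\{\nabla\phi_i(x):x\in P_i\}.
\end{equation}
By the observation after Proposition \ref{prop-poly}, there is $\delta>0$ such that, for every $u\in\cS$, the pieces meeting the open ball $B(u,\delta)$ have a common point $u_0\in\cS$. We choose $u_0$ as a function of the index set $J$ of these pieces, so only finitely many points $u_0$ occur. Define
\[
\ell(\xi)=F'(u_0;\xi),\qquad q(\xi)=\lim_{t\downarrow0}g(u_0+t\xi)/t^2,\qquad\psi=\ell+q.
\]
Since $g(u_0)=0$ and $\nabla g(u_0)=0$, on every piece $P_i$ containing $u_0$ we have
\[
\ell(x-u_0)=\ip{\nabla\phi_i(u_0)}{x-u_0},\qquad q(x-u_0)=g(x).
\]
These pieces cover a neighborhood of $u_0$. So $\ell$ and $q$ are convex, PLQ and positively homogeneous of degrees $1$ and $2$, and $\nabla q$ is $L_g$-Lipschitz. The same pieces cover $B(u,\delta)$, and for $x$ in this ball we get
\begin{equation}\label{subl}
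\partial\ell(x-u_0)=\conv\{\nabla\phi_i(u_0):x\in P_i\},\qquad\nabla q(x-u_0)=\nabla g(x).
\end{equation}

Let $i\in J$ and $u'\in\cS\cap P_i$. The function $\phi_i$ is constant on the segment $[u_0,u']$, so $\ip{H_i(u'-u_0)}{u'-u_0}=0$ and hence $H_i(u'-u_0)=0$. For $x\in P_i$, Proposition \ref{prop-poly}(i) provides such a point $u'$ with $\|x-u'\|\le Md(x)$. Consequently, for $x\in P_i$,
\begin{equation}\label{rem}
\|\nabla\phi_i(x)-\nabla\phi_i(u_0)\|\le Md(x),\qquad
F(x)-F(u_0)-\ell(x-u_0)\le Md(x)^2.
\end{equation}
Now (\ref{subF})--(\ref{rem}) and homogeneity give (\ref{model}) with $\xi=\beta(x-u_0)$.

It remains to bound $\psi$ from below. By optimality, some $v_0\in\partial F(u_0)$ satisfies $\ip{v_0}{y-u_0}\ge0$ for all $y\in X$. For small $t>0$, Proposition \ref{prop-poly}(iv) applied to $g$ gives
\[
-\ip{v_0}{t\xi}\le\|v_0\|\dist(u_0+t\xi,X)\le M\sqrt{g(u_0+t\xi)}=Mt\sqrt{q(\xi)}.
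\]
Thus $\psi\ge q-M\sqrt q\ge-M^2/4$.
\end{proof}

\begin{lemma}\label{lem-lift}
Assume {\rm(C1)} or {\rm(C2)}. For each $D>0$ there is $M_D$ such that the following holds for all large $\beta$. Let $u\in\cS$ have the pair $(u_0,\psi)$, let $\zeta\in\argmin\psi$, and suppose that $y=u_0+\zeta/\beta$ satisfies $\|y-u\|\le D/\beta$. Then some $z$ satisfies $r_\beta(z)\le\beta\|z-y\|\le M_D/\beta$.
\end{lemma}

\begin{proof}
Fix $\bar u\in\cS$ and $\bar v\in\partial F(\bar u)$ with $\ip{\bar v}{\cdot-\bar u}\ge0$ on $X$. Every $u\in\cS$ has $F(u)=F(\bar u)$, which forces $\ip{\bar v}{u-\bar u}=0$. Hence $\bar v\in\partial F(u)=\partial\Phi_\beta(u)$.

Put $z=\prox_{\Phi_\beta/\beta}(y)$ and $v=\beta(y-z)\in\partial\Phi_\beta(z)$. Since $u=\prox_{\Phi_\beta/\beta}(u+\bar v/\beta)$, we have $\|z-u\|\le D'/\beta$, where $D'=D+\|\bar v\|$. For large $\beta$, Lemma \ref{lem-model} gives $\xi$ and $w\in\partial\psi(\xi)$ with
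\[
\|\xi-\beta(z-u_0)\|+\|w-v\|\le\varepsilon:=M(D'+D'^2)/\beta.
\]
As $\beta(z-u_0)+v=\zeta$, it follows that $\|\xi-\zeta+w\|\le\varepsilon$. The monotonicity of $\partial\psi$ gives $\ip w{\xi-\zeta}\ge0$, so $\|w\|\le\varepsilon$. Therefore $r_\beta(z)\le\|v\|=\beta\|z-y\|\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-geom}]
\emph{Part (ii).} Choose $\kappa$ and $\sigma$ in Proposition \ref{prop-poly}(iii) that work for all of the finitely many functions $\psi$. Let $u$ be the projection of $x$ onto $\cS$, and apply Lemma \ref{lem-model} to the element of least norm in $\partial\Phi_\beta(x)$. The right-hand side of (\ref{model}) is at most $\varepsilon:=M(D+D^2)/\beta$, and $\varepsilon\le\sigma$ for large $\beta$. Thus $\|w\|\le r_\beta(x)+\varepsilon\le2\sigma$, and some $\zeta\in\argmin\psi$ satisfies $\|\xi-\zeta\|\le\kappa\|w\|$. For $y=u_0+\zeta/\beta$ we obtain
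\[
\beta\|y-x\|\le\kappa r_\beta(x)+(\kappa+1)\varepsilon\le(2\kappa+1)\sigma.
\]
Lemma \ref{lem-lift}, with $D+(2\kappa+1)\sigma$ in place of $D$, now gives the required point $z$.

\emph{Part (i) under (C2).} Here $\cS=\{u\}$ and $u_0=u$. Lemma \ref{lem-lift}, applied to one fixed minimizer $\zeta$, gives a point $z$ with $\|z-u\|\le M/\beta$ and $r_\beta(z)\le M/\beta$. Let $\mu$ be a modulus of strong convexity of $F$, and hence of $\Phi_\beta$. The minimizer $z_\beta(u)$ of $\Phi_\beta$ lies within $r_\beta(z)/\mu$ of $z$. It has all the required properties, with $a=\min\{\mu/2,1\}$.

\emph{Part (i) under (C1).} We keep the notation from the proof of Lemma \ref{lem-model}. For each pair $(u_0,\psi)$, fix $\zeta\in\argmin\psi$ and put $p=\nabla q(\zeta)$. Every $\zeta'\in\argmin\psi$ satisfies $-\nabla q(\zeta')\in\partial\ell(\zeta')$. The monotonicity of $\partial\ell$ and the cocoercivity of $\nabla q$ then show that $\nabla q(\zeta')=p$.

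For $u\in\cS$ with this pair, define $z=z_\beta(u)=u+\zeta/\beta$. It lies in $B(u,\delta)$ for large $\beta$, uniformly in $u$. The convex function $\psi$ vanishes on the ray spanned by $u-u_0$, so it is nonincreasing in that direction from every point. Hence $\beta(z-u_0)=\zeta+\beta(u-u_0)$ also minimizes $\psi$. By homogeneity and (\ref{subl}),
\begin{equation}\label{pz}
\beta\nabla g(z)=p,\qquad-p\in\partial\ell(z-u_0)\subset\partial\ell(0)=\partial F(u_0).
\end{equation}
Together with (\ref{subF})--(\ref{rem}), this gives $r_\beta(z)\le Md(z)\le M/\beta$.

To prove (\ref{growth}), put
\begin{gather*}
t(x)=-\ip p{x-u_0},\qquad A(x)=F(x)-F(u_0)-t(x),\\
B(x)=\beta g(x)-\beta g(z)-\ip p{x-z}.
\end{gather*}
By (\ref{pz}), the functions $A$ and $B$ are nonnegative, and $t(z)=\ell(z-u_0)$. So (\ref{rem}) gives $A(z)\le M/\beta^2$, and
\begin{equation}\label{AB}
\Phi_\beta(x)-\Phi_\beta(z)=A(x)-A(z)+B(x)\ge A(x)+B(x)-M/\beta^2.
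\end{equation}
For $x\in X$ and all $\lambda>0$ we have
\[
0=q(\lambda(x-u_0))\ge q(\zeta)+\ip p{\lambda(x-u_0)-\zeta}.
\]
Letting $\lambda\to\infty$ shows that $t\ge0$ on $X$. This has two consequences. First, $\cS=X\cap\{A=0\}\cap\{t\le0\}$, which is an intersection of polyhedra. Second, with $\nu=\dist(x,X)$, we have $t(x)\ge t(x)_+-\|p\|\nu$ for every $x$.

Euler's identity for $q$ gives $\ip p{z-u_0}=2\beta g(z)$, so $B(x)=\beta g(x)+t(x)+\beta g(z)$. By Proposition \ref{prop-poly}(iv) applied to $g$, for large $\beta$,
\[
B(x)\ge\beta\mu\min\{\nu^2,\nu\}-\|p\|\nu+t(x)_+\ge\nu+t(x)_+-M/\beta.
\]
Suppose that $A(x)+B(x)\le1$. Proposition \ref{prop-poly}(i), followed by Proposition \ref{prop-poly}(iv) applied to $A$, yields
\[
d(x)\le M\big(\dist(x,\{A=0\})+\nu+t(x)_+\big)\le M\big(\sqrt{A(x)}+\sqrt{B(x)}+1/\beta\big).
\]
Since $\dist(x,Z_\beta)\le d(x)+M/\beta$, we conclude that
\[
\min\{\dist^2(x,Z_\beta),1\}\le M\big(A(x)+B(x)+1/\beta^2\big).
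\]
With $M\ge1$, this also holds when $A(x)+B(x)>1$. Only finitely many triples $(u_0,\zeta,p)$ occur, so the constants do not depend on $u$. In view of (\ref{AB}), this proves (\ref{growth}).
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm-lower}}

Write $\gamma_k=\alpha_k\beta_k$. The following lemma limits how often the penalty step can be large.

\begin{lemma}\label{lem-log}
If $E\subset[\frac12,1]$ has Lebesgue measure $|E|\ge\frac14$, then for every $\gamma>0$,
\[
\frac1{|E|}\int_E\log|1-\gamma s|\,ds\ge\log(1+\gamma)-7.
\]
\end{lemma}

\begin{proof}
The function $\chi(s)=\log(|1-\gamma s|/(1+\gamma))$ is nonpositive, so its mean over $E$ is at least $4\int_{1/2}^1\chi$. If $\gamma\le\frac12$, then $\chi\ge-\log3$. Otherwise $\chi(s)\ge\log(|s-1/\gamma|/3)$. In both cases
\[
4\int_{1/2}^1\chi\ge8\int_0^{1/4}\log(t/3)\,dt=-2(1+\log12)>-7.\qedhere
\]
\end{proof}

We will also use the following observation. Suppose that a bound $\|x_k\|\le\varepsilon_k$ holds eventually for each value of a parameter in a closed interval of length $\frac12$. The sets of parameters for which it holds for all $k\ge k_0$ are closed, increase with $k_0$, and cover the interval. So one of them has measure at least $\frac14$.

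\begin{proof}[Proof of Theorem \ref{thm-lower}]
For $(P_s)$, the iteration is
\[
y_{k+1}=\frac{(1-\gamma_ks)y_k+\alpha_k}{1+\alpha_k},\qquad
z_{k+1}=\frac{(1-\gamma_ks)z_k}{1+\alpha_k},\qquad
w_{k+1}=\frac{w_k}{1+\alpha_k}.
\]
In particular,
\begin{equation}\label{yw}
\alpha_k(1-y_{k+1})=y_{k+1}-(1-\gamma_ks)y_k,\qquad w_{N+1}\ge\exp\Big(-\sum_{k\le N}\alpha_k\Big).
\end{equation}

(i) If $\sum_k\|x_k\|<\infty$, the first relation in (\ref{yw}) gives $\sum_k\alpha_k<\infty$. The second then gives $\inf_kw_k>0$, a contradiction.

(ii) Suppose that the assertion fails, and let $\varepsilon_k=\exp(-C\sqrt k)$. There are $k_0$ and a set $E$ of measure at least $\frac14$ such that $\|x_k\|\le\varepsilon_k\le\frac12$ for all $k\ge k_0$ and $s\in E$. Averaging the inequality $\log|z_{N+1}|\le0$ over $E$ and using Lemma \ref{lem-log}, we get
\begin{equation}\label{logsum}
\sum_{k\le N}\log(1+\gamma_k)\le\Gamma N\quad(N\ge k_0),\qquad\Gamma:=7+\log(1+\bar\alpha).
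\end{equation}
By (\ref{yw}), $\alpha_k\le4(1+\gamma_k)\varepsilon_k$ for $k\ge k_0$. So either $\alpha_k\le4\sqrt{\varepsilon_k}$ or $\log(1+\gamma_k)\ge C\sqrt k/2$. In both cases
\[
\alpha_k\le4\sqrt{\varepsilon_k}+\frac{2\bar\alpha\log(1+\gamma_k)}{C\sqrt k}.
\]
Summation by parts and (\ref{logsum}) give $\sum_{k\le N}\alpha_k\le4\bar\alpha\Gamma\sqrt N/C+O(1)$. On the other hand, (\ref{yw}) and $w_{N+1}\le\varepsilon_{N+1}$ give $\sum_{k\le N}\alpha_k\ge C\sqrt N$. Hence $C^2\le4\bar\alpha\Gamma$, contrary to the choice of $C$.

(iii) For $(Q_{s,c})$, put $t_k=\alpha_k/(1+\alpha_k)$ and $\tilde q_k=q_k\sqrt{(1-c)/c}$. The iteration is
\begin{gather*}
y_{k+1}=(1-\gamma_ks)y_k+\alpha_k,\qquad z_{k+1}=(1-\gamma_ks)z_k,\\
\begin{pmatrix}p_{k+1}\\\tilde q_{k+1}\end{pmatrix}
=\left[I-t_k\begin{pmatrix}c&c\\1-c&1-c\end{pmatrix}\right]
\begin{pmatrix}p_k\\(1-\gamma_k)\tilde q_k\end{pmatrix},\qquad
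\begin{pmatrix}p_1\\\tilde q_1\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix}.
\end{gather*}
Suppose that the assertion fails, and let $\varepsilon_k=\exp(-k^{2/3})$. Arguing as in (ii) with the coordinates $y$ and $z$, we find that for all large $N$ and $k$,
\[
\sum_{i\le N}\log(1+\gamma_i)\le7N,\qquad\alpha_k\le2(1+\gamma_k)\varepsilon_k.
\]
The coordinate $p_{N+1}$ is a polynomial $\pi_N(c)$ with $\pi_N(0)=1$. There is a set $E'\subset[\frac14,\frac34]$ of measure at least $\frac14$ on which $|\pi_N|\le\varepsilon_N$ for all large $N$.

Let $N$ be large and $R=\exp(N^{2/5})$, and consider complex $c$ with $|c|\le R$. Step $k$ multiplies $|p|+|\tilde q|$ by at most $(1+\gamma_k)(1+3Rt_k)$. For $k\le N^{3/5}$ we use $1+3Rt_k\le R^2$. For $k>N^{3/5}$ we have $R\varepsilon_k\le1$, so $1+3Rt_k\le7(1+\gamma_k)$. Therefore
\[
\log|\pi_N(c)|\le14N+2N+N\log7\le18N\qquad(|c|\le R).
\]
Let $\tau_N$ be the Taylor polynomial of $\pi_N$ at $0$ of degree $l=\lceil20N^{3/5}\rceil$. By Cauchy's estimates, $|\pi_N-\tau_N|\le e^{18N}R^{-l}\le e^{-2N}$ on $[0,1]$, so $|\tau_N|\le2\varepsilon_N$ on $E'$. The Remez inequality \cite[Section 5.1]{BE95} gives $\max_{[0,1]}|\tau|\le(4/|E'|)^l\sup_{E'}|\tau|$ for every polynomial $\tau$ of degree at most $l$. Thus
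\[
1=\tau_N(0)\le2\cdot16^{\lceil20N^{3/5}\rceil}\exp(-N^{2/3}),
\]
which is false for large $N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC10} H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010), 1315--1344.

\bibitem{ACP11} H. Attouch, M.-O. Czarnecki, J. Peypouquet, Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities, SIAM J. Optim. 21 (2011), 1251--1274.

\bibitem{BC11} H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

\bibitem{BT09} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183--202.

\bibitem{BBKW19} A.S. Berahas, R. Bollapragada, N.S. Keskar, E. Wei, Balancing communication and computation in distributed optimization, IEEE Trans. Automat. Control 64 (2019), 3141--3155.

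\bibitem{BA25} J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, Conference on Learning Theory, 2025.

\bibitem{BE95} P. Borwein, T. Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, 1995.

\bibitem{BCCH25} R.I. Bo\c{t}, E. Chenchene, E.R. Csetnek, D.A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

\bibitem{DDJ24} D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, preprint, 2024.

\bibitem{GK03} C.W. Gear, I.G. Kevrekidis, Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum, SIAM J. Sci. Comput. 24 (2003), 1091--1106.

\bibitem{GOP15} M. G\"urb\"uzbalaban, A. Ozdaglar, P. Parrilo, Convergence rate of incremental gradient and Newton methods, arXiv:1510.08562.

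\bibitem{H52} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{KMSSVY22} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, Conference on Learning Theory, 2022.

\bibitem{LM13} G. Lan, R.D.C. Monteiro, Iteration-complexity of first-order penalty methods for convex programming, Math. Program. 138 (2013), 115--139.

\bibitem{LFL17} H. Li, C. Fang, Z. Lin, Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization, arXiv:1711.10802.

\bibitem{LFYL18} H. Li, C. Fang, W. Yin, Z. Lin, Decentralized accelerated gradient methods with increasing penalty parameters, arXiv:1810.01053.

\bibitem{Li95} W. Li, Error bounds for piecewise convex quadratic programs and applications, SIAM J. Control Optim. 33 (1995), 1510--1529.

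\bibitem{L71} D.G. Luenberger, Convergence rate of a penalty-function scheme, J. Optim. Theory Appl. 7 (1971), 39--51.

\bibitem{NP13} N. Noun, J. Peypouquet, Forward-backward penalty scheme for constrained convex minimization without inf-compactness, J. Optim. Theory Appl. 158 (2013), 787--795.

\bibitem{O21} S. Oymak, Provable super-convergence with a large cyclical learning rate, IEEE Signal Process. Lett. 28 (2021), 1645--1649.

\bibitem{PN19} N. Petrot, N. Nimana, Incremental proximal gradient scheme with penalization for constrained composite convex optimization problems, arXiv:1909.05060.

\bibitem{P12} J. Peypouquet, Coupling the gradient method with a general exterior penalization scheme for convex minimization, J. Optim. Theory Appl. 153 (2012), 123--138.

\bibitem{R81} S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206--214.

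\bibitem{RW98} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{XZ13} L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013), 1062--1091.

\bibitem{YH16} W.H. Yang, D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, SIAM J. Numer. Anal. 54 (2016), 625--640.

\end{thebibliography}
\end{document}
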